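# Limits of mean predictions in the single-question crowd wisdom problem

Claude

*Autonomous unpublished manuscript*

**Prelec, Seung and McCoy [1] showed that, on a yes/no question, a Bayesian crowd gives the correct answer more votes than its members expect. Many later methods also rely on expectations about other people [2–6]. The guarantee assumes one possible world per answer. It therefore leaves out questions like the one in their art study, whether a work is worth more than \$30,000, where each answer covers a range of worlds. Here we determine how far the guarantee extends to such questions. We consider an infinite Bayesian crowd, polled once, in which every yes world produces more yes votes than any no world. No fixed finite list of expectation questions supports an algorithm that beats a coin toss in the worst case. If a known gap $\delta<1/2$ in vote share separates yes worlds from no worlds, and respondents forecast the answer jointly with the evidence of $k-1$ others, the least worst-case error of a deterministic algorithm is exactly $\frac12\operatorname{sech}^2(k\operatorname{artanh}\sqrt{2\delta})$. Randomization can at most halve it. In contrast, one median prediction per respondent gives zero error whenever evidence is continuous and strictly monotone in the underlying quantity and both answers attract votes. Both lower bounds are proved within this class.**

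Suppose that a large panel is asked whether a painting is worth more than \$30,000. The painting has one of four prices, two on each side of the threshold. Each respondent's impression is the toss of a coin whose chance of showing yes rises with the price. Table 1 gives two such models. Respondents know which model applies, but the analyst does not.

**Table 1 | Two models that agree on confidences and mean predictions.** Each cell gives the share of yes votes in one world, with the prior probability of that world in parentheses.

| | Very cheap (no) | Cheap (no) | Dear (yes) | Very dear (yes) |
|---|---|---|---|---|
| Model I | 25% (0.32) | **50% (0.18)** | 60% (0.40) | 90% (0.10) |
| Model II | 10% (0.10) | 40% (0.40) | **50% (0.18)** | 75% (0.32) |

In both models, the yes share has mean 0.34 and mean square 0.13 given no, and mean 0.66 and mean square 0.45 given yes. So in both, everyone votes with their toss, is 66% confident, and expects 58% of the panel to agree. Predictions of the average prediction coincide too, at every depth. Yet an even split means no in Model I and yes in Model II. Any deterministic algorithm using these reports is wrong at least 18% of the time in one of the models.

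Would a longer questionnaire help? One could ask for the expected price, for the probabilities of several price bins, or for the chance that more than 40% will vote yes. Theorem 1 shows that every fixed finite list of such questions leaves a worst-case error of one half. This covers the inputs of the surprisingly popular (SP) algorithm [1], of pivoting [2], and of the surprisingly confident [3] and surprising overshoot [6] algorithms.

The models behind Theorem 1 have weak signals and closely spaced worlds. Theorem 2 gives the exact error when yes and no worlds are well separated. With a gap of ten percentage points, the best deterministic use of all beliefs about the answer and one other respondent has worst-case error 2/9. To bring this below 1%, each respondent must forecast the answer jointly with the evidence of five others. With a gap of one point, eighteen others are needed.

The obstacle is the use of expectations. Suppose that respondents instead give a *median* prediction of the yes share. In Model I, no voters predict 50% and yes voters predict 60%. In Model II, they predict 40% and 50%. After an even split, only the correct side has done as well as it predicted. Theorem 3 shows that this is general. Whenever yes worlds produce more yes votes than no worlds, **an answer is correct if it is at least as popular as the median prediction of one of its own voters.** By Theorem 1, no other fixed quantile of the vote share can replace the median.

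The earlier lower bounds known to us either exclude predictions [1,7] or concern small groups of experts [8,9]. Ours allow both predictions and an infinite crowd whose pooled evidence settles the question. They are consistent with existing methods for many worlds (ref. 1, Supplementary Section 1.4, and refs 4,5), which ask for a posterior probability on every world.

Several ingredients have precedents. Theorem 1 is in the spirit of elicitation complexity, which asks how many expectations are needed to determine a statistic [10]. The Chebyshev construction in Theorem 2 is classical [11,12]. Moment matching is a standard source of statistical lower bounds [13], including recent ones for estimating voting accuracy across many questions [14]. Prelec, Seung and McCoy observe that SP tolerates respondents who predict the vote in their more likely world, and with two worlds that prediction is the median. Peker [6] compares individual predictions with the realized average, and Tereick [15] asks respondents directly for a vote threshold.

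The results concern ideal respondents, and we have not tested the median question on people. The lower bounds do not cover a second round after the vote is published, a report of the entire posterior, or the hypothetical question of how the crowd would vote at a price of exactly \$30,000. The median question needs none of these. It keeps the ballot of ref. 1, one vote and one number, and its accuracy can be rewarded by absolute error.

## 1 Theory

We first allow many worlds per answer and prove the impossibility result (Theorem 1). We then compute the optimal error for a known gap (Theorem 2), turn to median predictions (Theorem 3), and compare the algorithms in a Gaussian example.

### 1.1 Model

A world $W$ is drawn from a prior. It determines the correct answer $A\in\{0,1\}$, with 1 meaning yes, and a distribution from which respondents' signals are drawn independently. Each respondent knows the model and observes one signal $S$. Their vote is $V=1$ if $\Pr(A=1\mid S)>1/2$, and $V=0$ otherwise. The *yes share* is
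$$X=\Pr(V=1\mid W).$$

We assume that both answers and both votes have positive prior probability. The crowd is infinite except in Theorem 3(c). An algorithm sees reports but is not told the model. Its *error* in a model is the prior probability that it selects the wrong answer.

A model is *ordered* if, for some $t$, we have $X\le t$ in every no world and $X>t$ in every yes world. It has *gap* $\delta$ if $t$ can be chosen so that $X\ge t+\delta$ in every yes world. The two-world models of ref. 1 are ordered. The analyst does not know $t$.

In a *threshold model*, the world is a quantity $\theta$ with an arbitrary prior on an interval, and $A=1$ exactly when $\theta>\tau$. Signals lie in an interval and have a positive, bounded, continuous density $f(s\mid\theta)$. The density has the strict monotone likelihood ratio property [16]: for $s'>s$, the ratio $f(s'\mid\theta)/f(s\mid\theta)$ is strictly increasing in $\theta$.

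Threshold models are ordered. Reweighting a distribution by a strictly increasing positive function raises the odds of any nontrivial upper tail. Hence $\Pr(A=1\mid s)$ is strictly increasing in $s$, and it is continuous by dominated convergence. Because both votes occur, it equals $1/2$ at an interior signal $s^*$, and $V=1$ exactly when $S>s^*$. The same reweighting argument shows that $X=g(\theta):=\Pr(S>s^*\mid\theta)$ is strictly increasing in $\theta$. We may take $t=g(\tau)$.

Both lower bounds use the following family.

**Lemma 1.** *For $0<\eta<1/2$ there are signal densities $f(s\mid x)$, affine in $x\in[\eta,1-\eta]$, with the following property. Let $\mu_0,\mu_1$ be finitely supported probability measures on $[\eta,1-\eta]$, with the support of $\mu_0$ strictly below that of $\mu_1$. Draw $A$ by a fair coin, draw $x$ from $\mu_A$, and draw signals from $f(\cdot\mid x)$. This is a threshold model with $\theta=x+A-1$ and $\tau=0$. Respondents vote yes exactly when $S>0$, and $X=x$.*

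*Proof.* Choose an even, positive, bounded, continuous density $h$ on $(-1,1)$ with $\kappa:=\int|s|h(s)\,ds>1-2\eta$. Set
$$f(s\mid x)=h(s)\left(1+\frac{s(2x-1)}{\kappa}\right).\tag{1}$$
This is a positive density. Its likelihood ratios increase strictly in $x$, since $(1+s'z)/(1+sz)$ has derivative $(s'-s)/(1+sz)^2$ in $z$. On the finitely many possible worlds, $x$ is a strictly increasing function of $\theta$. Interpolating this function linearly gives a threshold model.

Let $m_a$ be the mean of $\mu_a$. The joint density of $(A,S)$ at $(a,s)$ is $f(s\mid m_a)/2$. As $m_1>m_0$, yes is more likely than no exactly when $s>0$. Finally, $\int_0^1 f(s\mid x)\,ds=x$. ∎

For the first theorem, fix $\tau=0$. A *survey* is a list of $K$ questions put to every respondent along with the vote. Let $D_j$ be the actual joint distribution, across the crowd, of signals, votes and replies to the first $j$ questions. Question $j$ may be of two kinds.

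- An *expectation question* asks for $\mathbb E[\Phi_j(\theta,D_{j-1})\mid S]$, where $\Phi_j$ is any real-valued function.
- A *quantile question* asks for the quantile of $X$ given $S$ at a fixed level $\alpha\in(0,1)$.

The algorithm sees $D_K$. Expectation questions may thus concern the answer, the quantity, and any feature of the crowd's earlier replies.

**Theorem 1.** *Let $0<\gamma\le1/2$, and fix a survey whose quantile levels all satisfy $|\alpha-1/2|\ge\gamma$. For every $\varepsilon>0$ there is a finite set of threshold models, each with finitely many worlds, such that every algorithm, deterministic or randomized, has error at least $\gamma-\varepsilon$ in one of them. If the survey has only expectation questions, the bound is $1/2-\varepsilon$.*

*Proof.* We construct many models in which each signal produces the same replies.

Use Lemma 1 with $\eta=1/4$. Fix $\gamma'\in(0,\gamma)$ and $\rho\in(0,1)$. Choose $\zeta\in(0,1/4)$ so small that
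$$\left(\tfrac12-\gamma'\right)\frac{1-4\zeta}{1+4\zeta}>\tfrac12-\gamma,\tag{2}$$
and put $x_\pm=1/2\pm\zeta$.

We maintain an uncountable set $U\subseteq(x_-,x_+)$. For each $x\in U$ we maintain finitely supported probability measures $\mu_{0,x}$ on $[x_-,x]$ and $\mu_{1,x}$ on $[x,x_+]$. These give mass $1-2\gamma'$ to $x_-$ and to $x_+$, respectively. Initially $U=(x_-,x_+)$, and the remaining mass $2\gamma'$ of each measure is at $x$. Every pair $x<x'$ in $U$ defines a model, by applying Lemma 1 to $\mu_{0,x}$ and $\mu_{1,x'}$.

*An equalizing step.* Given any real function $\psi$, we can make $\varphi(x)=\int\psi\,d\mu_{0,x}$ constant on $U$. Choose $y\in U$ with uncountably many points of $U$ above it. Such a point exists, since otherwise $U$ would be a countable union of countable sets. If uncountably many $x>y$ have $\varphi(x)=\varphi(y)$, keep only those.

Otherwise, there is a number $r$ of the form $\pm\rho^i$, $i\in\mathbb Z$, such that
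$$\lambda_x:=\frac{r}{\varphi(x)-\varphi(y)}\in[\rho,1]$$
for uncountably many $x>y$. This is because every nonzero difference is accommodated by one of these countably many $r$. Keep only those $x$, and replace $\mu_{0,x}$ by
$$\lambda_x\mu_{0,x}+(1-\lambda_x)\mu_{0,y}.$$

The integral of $\psi$ now equals $\varphi(y)+r$ for every remaining $x$. The new measure still lives on $[x_-,x]$ and keeps at least a fraction $\rho$ of its mass at $x$. Because it is a mixture of old measures, every integral that was already constant on $U$ keeps its value. This includes the mass at $x_-$. The same step applies to $\mu_{1,x}$, with $y$ chosen above the retained points.

*Equalizing the replies.* Apply the step to $\psi(x)=x$ for both answers, which fixes $\mathbb E X$. Suppose inductively that the first $j-1$ replies are the same functions of the signal in all our models. Then $D_{j-1}$ is the same function of $X$ in all of them.

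If question $j$ is an expectation question, $Y=\Phi_j(\theta,D_{j-1})$ is therefore a fixed function of $(A,X)$. The reply at signal $s$ is
$$\frac{\mathbb E[Yf(s\mid X)]}{\mathbb E[f(s\mid X)]}.$$
By (1), this depends on the model only through $\mathbb EX$, $\mathbb EY$ and $\mathbb E[XY]$. Four more steps, two for each answer, fix the last two numbers. Earlier constants, and hence earlier replies, are unchanged.

If question $j$ is a quantile question, no step is needed. The factor in parentheses in (1) lies between $1-4\zeta$ and $1+4\zeta$. By (2), every respondent gives probability greater than $1/2-\gamma$ to each of the extreme shares $x_-$ and $x_+$. The reply is therefore always $x_-$ if $\alpha\le1/2-\gamma$, and always $x_+$ if $\alpha\ge1/2+\gamma$.

*The error.* After at most $4K+2$ steps, $D_K$ is the same function of $X$ in all our models. Choose $x_0<\dots<x_n$ in $U$, and let model $i$ be given by the pair $(x_{i-1},x_i)$. For $1\le i<n$, the share $x_i$ means yes in model $i$ and no in model $i+1$. It has probability at least $\gamma'\rho^{4K+2}$ in each, and produces identical data.

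The errors in the $n$ models thus sum to at least $(n-1)\gamma'\rho^{4K+2}$. Taking $\gamma'$ near $\gamma$, $\rho$ near 1 and $n$ large proves the theorem. ∎

### 1.2 The case of a known gap $\delta>0$

For $k\ge2$, the *data of order $k$* are the actual distribution of signals and the prior joint law of $(A,S_1,\dots,S_k)$.

These data contain everything learned by asking each respondent for their signal and their joint belief about the answer and $k-1$ other signals. Conversely, when every signal is possible in every world, those reports determine the data. The prior on signals is recovered from $p(s')/p(s)=p(s'\mid s)/p(s\mid s')$, as in the Lemma of ref. 1.

Order 2 already includes votes, confidences, vote predictions and iterated predictions of crowd averages at every depth. It also includes each respondent's expected vote share conditional on each answer.

Let $T_k$ be the Chebyshev polynomial of degree $k$. For $0\le r<1$, put
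$$H(r)=T_k\big((1-r)^{-1/2}\big)=\cosh(k\operatorname{artanh}\sqrt r).$$
The function $H$ is increasing and convex, because $T_k$ is increasing and convex on $[1,\infty)$ and $(1-r)^{-1/2}$ is increasing and convex. The identity $T_k(2y^2-1)=2T_k(y)^2-1$ gives
$$1+T_k\!\left(\frac{1+r}{1-r}\right)=2H(r)^2.\tag{3}$$

**Theorem 2.** *Let $k\ge2$ and $0<\delta<1/2$, and define*
$$L=\frac1{2H(2\delta)^2}=\tfrac12\operatorname{sech}^2\big(k\operatorname{artanh}\sqrt{2\delta}\big).$$
*Consider algorithms that use data of order $k$, and their worst-case error over ordered models with gap $\delta$.*

*(a) The least worst-case error of a deterministic algorithm is exactly $L$.*

*(b) For randomized algorithms it lies between $L/2$ and $L$. It equals $L/2$ if $k^2\delta\ge2$.*

*The lower bounds already hold over threshold models with gap $\delta$ and $k+2$ worlds.*

*Proof of the lower bounds.* Put $u=1/2-\delta$ and fix $\eta\in(0,u)$. Let $z_0>\dots>z_k$ be the images of the points $\cos(j\pi/k)$ under the increasing affine map from $[-1,1]$ onto $[\eta,u]$. Lagrange interpolation gives weights $\ell_j$ such that
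$$Q(1/2)=\sum_{j=0}^k\ell_jQ(z_j)\tag{4}$$
for every polynomial $Q$ of degree at most $k$. Since $1/2>z_0$, the sign of $\ell_j$ is $(-1)^j$.

Let $\Lambda$ be the sum of the positive weights. Apply (4) to the constant 1 and to the rescaled Chebyshev polynomial, whose value at $z_j$ is $(-1)^j$. Adding the two equations gives
$$2\Lambda=1+T_k\!\left(\frac{1-u-\eta}{u-\eta}\right).$$

Let $\nu$ give mass $\ell_j/\Lambda$ to $z_j$ for even $j$. Let $\nu'$ give mass $|\ell_j|/\Lambda$ to $z_j$ for odd $j$, and mass $1/\Lambda$ to $1/2$. By (4), these are probability measures with equal moments up to order $k$.

Write a bar for reflection about $1/2$, and apply Lemma 1 to the pairs $(\nu',\bar\nu)$ and $(\nu,\bar\nu')$. Both models have gap $\delta$ and $k+2$ worlds. Because $\prod_{i=1}^kf(s_i\mid x)$ is a polynomial of degree at most $k$ in $x$, they have the same law of $(A,S_1,\dots,S_k)$.

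The world with $X=1/2$ therefore produces identical data in the two models. It has probability $1/(2\Lambda)$ in each, and its answer is no in the first and yes in the second. In one of the models, a deterministic algorithm has error at least $1/(2\Lambda)$, and a randomized one at least $1/(4\Lambda)$. As $\eta\to0$, equation (3) gives $2\Lambda\to2H(2\delta)^2=1/L$. ∎

*Proof of the upper bounds.* The data determine $X$ and the moments
$$\mathbb E[X^j;A=a]=\Pr(A=a,\ V_1=\dots=V_j=1),\qquad 0\le j\le k.$$
Write $p_a=\Pr(A=a)$. Let $u$ be the smallest number such that some nonnegative measure on $[0,u]$ has the moments for $a=0$. Let $v$ be the largest number such that some nonnegative measure on $[v,1]$ has those for $a=1$. Both exist by weak compactness.

The unknown threshold satisfies $u\le t\le v-\delta$. So $X<u+\delta$ implies no, and $X>v-\delta$ implies yes. Only shares in
$$I=[u+\delta,\ v-\delta]$$
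are in doubt. If $I$ is empty, the answer is known. It is also known if $u=0$ or $v=1$, since then $X=0$ almost surely given no, or $X=1$ almost surely given yes. Assume none of these cases holds.

Define the polynomials
$$Q_0(x)=\frac12\left[1+T_k\!\left(\frac{2x}{u}-1\right)\right],\qquad Q_1(x)=\frac12\left[1+T_k\!\left(\frac{2(1-x)}{1-v}-1\right)\right].$$
Both are nonnegative on $[0,1]$. The first is at most 1 on $[0,u]$ and increasing above $u$. The second is at most 1 on $[v,1]$ and decreasing below $v$. Their expectations depend only on the known moments, so the definitions of $u$ and $v$ give
$$\mathbb E[Q_a(X);A=a]\le p_a.\tag{5}$$
For $x\in I$, Markov's inequality yields
$$\Pr(A=0,X\ge x)\le B_0(x):=\frac{p_0}{Q_0(x)},\qquad \Pr(A=1,X\le x)\le B_1(x):=\frac{p_1}{Q_1(x)}.\tag{6}$$

Put $d_0=x-u$ and $d_1=v-x$, both at least $\delta$. Using (3), the convexity and monotonicity of $H$, and the Cauchy–Schwarz inequality $d_0/x+d_1/(1-x)\ge(\sqrt{d_0}+\sqrt{d_1})^2$, we get
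$$\sqrt{Q_0(x)}+\sqrt{Q_1(x)}=H\!\left(\frac{d_0}{x}\right)+H\!\left(\frac{d_1}{1-x}\right)\ge2H\!\left(\frac{(\sqrt{d_0}+\sqrt{d_1})^2}{2}\right)\ge2H(2\delta).\tag{7}$$
Since $p_0+p_1=1$, it follows that on $I$,
$$\min(B_0,B_1)\le\frac1{Q_0+Q_1}\le\frac{2}{(\sqrt{Q_0}+\sqrt{Q_1})^2}\le L.\tag{8}$$

*The deterministic algorithm.* On $I$, select yes exactly when $B_0(X)\le B_1(X)$. As $B_0$ decreases and $B_1$ increases, the algorithm selects yes on an upper interval of shares.

At every $x\in I$ where it selects yes, (6) and (8) give $\Pr(A=0,X\ge x)\le L$. Letting $x$ approach the decision boundary shows that a false yes has probability at most $L$. The same argument bounds a false no.

The correct answer is also yes on an upper interval, and two upper intervals are nested. So in any one model only one kind of mistake occurs, and the error is at most $L$. This proves (a) and the general upper bound in (b).

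*The randomized algorithm when $v-u<3\delta$.* At $x\in I$, select yes with probability
$$\frac{Q_0(x)/p_0}{Q_0(x)/p_0+Q_1(x)/p_1}.$$
By Cauchy–Schwarz and (7), the denominator is at least $(\sqrt{Q_0}+\sqrt{Q_1})^2\ge2/L$. By (5), each kind of mistake then has probability at most $L/2$. The interval $I$ is shorter than $\delta$, so no model has both a yes world and a no world in it. The error is therefore at most $L/2$.

*The remaining case $v-u\ge3\delta$.* Assume $k^2\delta\ge2$, and use the deterministic algorithm. From $(d_0-\delta)(d_1-\delta)\ge0$ and $d_0+d_1\ge3\delta$ we get $d_0d_1\ge2\delta^2$. Hence
$$\frac{(\sqrt{d_0}+\sqrt{d_1})^2}{2}\ge2c^2\delta,\qquad c=\frac{1+\sqrt2}{2}>1.2.$$
Let $z=k\operatorname{artanh}\sqrt{2\delta}\ge k\sqrt{2\delta}\ge2$. By convexity of $\operatorname{artanh}$ on $[0,1)$,
$$\frac{H(2c^2\delta)}{H(2\delta)}\ge\frac{\cosh cz}{\cosh z}\ge\frac{e^{(c-1)z}}{1+e^{-2z}}\ge\frac{e^{0.4}}{1+e^{-4}}>\sqrt2.$$
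The last bound in (7) improves by a factor $\sqrt2$. So (8), and with it the error bound, holds with $L/2$ in place of $L$. ∎

For $k=2$ the formula reads
$$L=\frac12\left(\frac{1-2\delta}{1+2\delta}\right)^2.$$
The shares and priors in Table 1 are those of the construction with $k=2$ and $\delta=\eta=0.1$.

No such ambiguous pair exists with fewer than $k+2$ worlds in both models. Suppose that two ordered models with the same data give opposite answers to one share. Their laws of $X$ then differ given no, and also given yes. Distinct measures with equal moments up to order $k$ have at least $k+2$ support points between them, by the Vandermonde determinant. The two models thus have at least $2k+4$ worlds in total.

We have not determined the exact randomized error when $k^2\delta<2$. It is not always $L/2$. Equalizing $x,\dots,x^k$ in the proof of Theorem 1 shows that, for fixed $k$, it tends to $1/2$ as $\delta\to0$, as $L$ does.

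### 1.3 The case of median predictions

Each respondent now reports a vote and
$$M=\min\{y:\Pr(X\le y\mid S)\ge1/2\},$$
the smallest median of the yes share. Their *surprise* is $X-M$ if they voted yes, and $M-X$ if they voted no. It is the amount by which their own answer beats their prediction. A respondent is a *witness* if their surprise is nonnegative.

The *median algorithm* selects the answer given by the witnesses. With a finite sample, it computes surprises from the observed share and follows the respondent with the largest one.

**Theorem 3.**

*(a) In an ordered model, every witness votes for the correct answer. The expected fraction of witnesses is at least $1/2$.*

*(b) In a threshold model, a positive fraction of the crowd are witnesses with probability one. The median algorithm therefore has error zero.*

*(c) In an ordered model with gap $\delta$, suppose that $N$ respondents report their votes, and report predictions within $b<\delta/2$ of their medians. Let $w$ be the population fraction of witnesses in the actual world. The error of the median algorithm is at most*
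$$e^{-N(\delta-2b)^2/2}+\mathbb E[(1-w)^N].$$

*Proof.* (a) A respondent votes yes exactly when $\Pr(X\le t\mid S)<1/2$, that is, exactly when $M>t$. A witness voting yes has $X\ge M>t$, so yes is correct. A witness voting no has $X\le M\le t$, so no is correct. Given $S$, each of the events $X\ge M$ and $X\le M$ has probability at least $1/2$, which proves the second claim.

(b) Almost every $\theta_0>\tau$ satisfies $\Pr(\tau<\theta\le\theta_0)>0$. Because the density is positive, the indifferent signal $s^*$ then gives
$$\Pr(\theta\le\theta_0\mid s^*)=\tfrac12+\Pr(\tau<\theta\le\theta_0\mid s^*)>\tfrac12.$$
By continuity, the inequality persists on an interval of signals just above $s^*$. Respondents with these signals vote yes and have $M\le g(\theta_0)$. They are witnesses in world $\theta_0$, where they form a positive fraction of the crowd.

Likewise, almost every $\theta_0\le\tau$ satisfies $\Pr(\theta_0\le\theta\le\tau)>0$. Then $\Pr(\theta\ge\theta_0\mid s)>1/2$ for signals just below $s^*$. These respondents vote no and have $M\ge g(\theta_0)$, so they are witnesses.

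(c) Condition on a yes world, and let $\hat X$ be the observed share. The sample contains no witness with probability $(1-w)^N$. A witness has computed surprise at least $\hat X-X-b$. A no voter has $M\le t\le X-\delta$, and so has computed surprise at most $X-\hat X-\delta+b$.

If the sample contains a witness, the algorithm is therefore correct unless $\hat X-X\le-(\delta/2-b)$. By Hoeffding's inequality, this has probability at most $e^{-N(\delta-2b)^2/2}$. No worlds are symmetric, since every yes voter has $M\ge t+\delta$. ∎

With two worlds, every voter for the correct answer is a witness. The same is true in Table 1, where part (c) gives an error below 1% with 1,000 exact reports. In other ordered models with discrete signals, some worlds may have no witness. With an infinite crowd, the analyst can see when this has happened.

### 1.4 The Gaussian case

In the art study of ref. 1, SP removed the majority's bias against high prices. A simple model shows why the correction has the right direction, and that it need not have the right size.

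Let $\theta\sim N(0,\sigma^2)$, let $S\mid\theta\sim N(\theta,1)$, and take $\tau>0$. Write $\lambda=\sigma^2/(1+\sigma^2)$, and let $F$ be the standard normal distribution function. The posterior is $N(\lambda S,\lambda)$. Respondents vote yes when $S>\tau/\lambda$, so $X=F(\theta-\tau/\lambda)$.

A respondent's mean prediction is $F\big((\lambda S-\tau/\lambda)/\sqrt{1+\lambda}\big)$. Its crowd average is $F\big((\lambda\theta-\tau/\lambda)/R\big)$, where $R=\sqrt{1+\lambda+\lambda^2}$. Thus SP selects yes exactly when
$$\theta>\frac{\tau}{\lambda}\cdot\frac{R-1}{R-\lambda}=\tau\,\frac{R+\lambda}{R+1}.$$

Majority opinion switches at $\tau/\lambda$, which is too high. SP switches strictly between $\tau/2$ and $\tau$, which is too low. By Theorem 3, the median algorithm switches at $\tau$.
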